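# Simple Mechanisms for a Buyer with Overlapping Value Caps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monopolist sells $m$ items to one additive buyer, who may have a public budget. Cheng, Gravin, Munagala and Wang call valuations *weakly correlated* if they arise by conditioning independent values on a cap on their sum. They show that the better of selling separately and selling the grand bundle is then approximately optimal. We determine how far this extends.

We condition independent, finitely supported values on a cap for every set in a family $\mathcal F$. Let $\omega$ be the largest number of sets in $\mathcal F$ that share an item while each contains an item that the others miss. For every $\mathcal F$, the worst-case approximation ratio lies between $\frac1{20}\ln\omega$ and $\ln\omega+11$. If each item may be replaced by arbitrarily many items lying in the same sets, the lower bound rises to $\ln\omega$.

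Even one cap can destroy the constant guarantee if it bounds a different norm. For an $\ell_p$ cap with $1<p<\infty$, the worst-case ratio is $(1-1/p)\ln m\pm O(\ln\ln m)$, although it is constant at $p=1$ and $p=\infty$.

## 1 Introduction

How well a simple mechanism sells several items depends on the correlation among the buyer's values. For an additive buyer with independent values, the better of item pricing and grand bundling earns a constant fraction of the optimal revenue [2]. With arbitrary correlation, it guarantees no positive fraction even for two items [4, 13]. It is therefore natural to look for the kinds of dependence under which the guarantee survives.

Cheng, Gravin, Munagala and Wang [7] met one such kind while studying budgets. They draw the values independently and condition on the sum being at most a cap. For these *weakly correlated* distributions they state an approximation ratio of $11$, with or without a public budget. No assumption is made on the marginals or on the probability that the cap holds.

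A cap has a simple meaning: the seller has learned that a bundle is worth at most some amount, for instance because the buyer once declined it. She may know this about many overlapping bundles. This leads to the question we study.

> *Which systems of caps keep simple mechanisms approximately optimal, and how much revenue is lost under the others?*

We answer it up to a constant factor for every family of capped bundles. Throughout, there is one additive buyer, his budget (if any) is public, and distributions have finite support.

### 1.1 Our Results and Techniques

Let $\mathcal F$ be a nonempty family of nonempty sets of items. We write $\mathrm{Gap}(\mathcal F)$ for the worst-case ratio between the optimal revenue and the better of the two simple mechanisms. The worst case is over all budgets, all caps on the sets in $\mathcal F$, and all independent distributions conditioned on those caps.

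A *star* is a subfamily whose sets have a common item, and in which each set has an item that lies in none of the others. Let $\omega(\mathcal F)$ be the size of a largest star. Our main result is that this one parameter governs the loss.

**Theorem 1.** *For every family $\mathcal F$,*
$$\tfrac1{20}\ln\omega(\mathcal F)\;\le\;\mathrm{Gap}(\mathcal F)\;\le\;\ln\omega(\mathcal F)+11 .$$

Thus a class of families admits a constant approximation if and only if its stars have bounded size. The number of caps and the sizes of the capped sets do not otherwise matter.

- The ratio is at most $11$ for every laminar family, since $\omega=1$.
- It is below $12$ for every family of intervals, since $\omega\le2$.
- It is at most $\ln d+11$ if each item lies in at most $d$ capped sets.
- If the capped sets are the edges of a graph of maximum degree $d\ge2$, it is $\Theta(\log d)$.

The leading coefficient of the upper bound is also correct. Let $\mathcal F^{(n)}$ be obtained by replacing each item with $n$ items that lie in the same sets. The new items need not be identically distributed, and the operation does not change $\omega$.

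**Theorem 2.** *For every family $\mathcal F$,*
$$\ln\omega(\mathcal F)\;\le\;\sup_n\mathrm{Gap}(\mathcal F^{(n)})\;\le\;\ln\omega(\mathcal F)+11 .$$

In particular, with an unrestricted number of items, the worst case for $k$ caps is $\ln k+O(1)$.

The two proofs in [7] truncate the values in the $\ell_\infty$ and $\ell_1$ norms, and both truncations preserve a constant ratio. No $\ell_p$ norm in between does so, and neither does a sum with very unequal weights.

**Theorem 3.** *Condition independent values on a single cap.*

*(a) For caps $\sum_j a_jv_j\le c$ with all weights in $[1,W]$, the worst-case ratio over all numbers of items lies between $\ln W$ and $\ln W+11$.*

*(b) For the cap $\|v\|_p\le c$ on $m\ge3$ items, where $1\le p<\infty$, the worst-case ratio lies between $(1-\frac1p)\ln m-C\ln\ln m$ and $(1-\frac1p)\ln m+11$. Here $C$ is an absolute constant.*

All the lower bounds hold without a budget, and a deterministic menu attains the larger revenue in each. They rest on the fact that weak correlation can be very strong. After an arbitrarily small perturbation, *every* finitely supported distribution is a marginal of a weakly correlated distribution with one more item (Lemma 8). Under one cap this is harmless, because the construction makes the total value nearly constant. In a star, the extra item controls many caps at once, and the total can range over a factor of $\omega$.

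The upper bound needs a new argument even for one cap. The proof for weakly correlated valuations in the arXiv version of [7] uses two auxiliary claims: that the conditioned distribution increases stochastically with the cap, and that its coordinates are negatively correlated. Both fail in general (Appendix A). We use neither, and the case $\omega=1$ of Theorem 1 restores the ratio $11$.

### 1.2 Related Work

**Simple Mechanisms.** The study of item pricing and bundling for independent values was developed by Hart and Nisan [12], Li and Yao [15], and Babaioff et al. [2]. Without a budget, the worst-case ratio is now known to lie in $[2.19,2.5]$ [10]; see also [14, 18].

We borrow three tools from this line: the marginal mechanism argument of [12], the variance bound for the core [2, 15], and the separation of the favorite item from the others [5]. The last of these appears with conditional distributions in [7]. Using many items with equal-revenue values to make separate selling ineffective comes from [12, 18]. Using nearly disjoint bundles to separate price scales is in the spirit of [4, 13].

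**Correlated Valuations.** The closest work is [7], which treats one cap on the grand bundle. We know of no earlier bound for overlapping caps, weighted caps, or $\ell_p$ caps with $1<p<\infty$. Bateni et al. [3] treat values with a common component.

For Markov random fields of weighted degree $\Delta$, Cai and Oikonomou [6] obtain ratio $e^{O(\Delta)}$, and Livanos, Patton and Singla [16] improve this to $O(\Delta)$. Caps are hard constraints, for which $\Delta$ is infinite, so these bounds do not apply. Theorem 1 covers, for example, the hard-core model on any bounded-degree graph, with arbitrary fugacities and item values.

**Other Related Work.** Efron [8] proved stochastic monotonicity in the sum for independent log-concave variables. Our covering step (Lemma 12) is the classical argument behind weak-type maximal inequalities. The parameter $\omega$ plays the role that the Besicovitch constant plays there [1].

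## 2 Preliminaries

### 2.1 Optimal Mechanism Design

A type is a vector $v\in\mathbb R_+^m$, and $v(S)=\sum_{j\in S}v_j$. A mechanism gives each type in the support an allocation $\pi(v)\in[0,1]^m$ and a payment $p(v)$. It must satisfy
$$\pi(v)^\top v-p(v)\ge\max\{0,\ \pi(v')^\top v-p(v')\}$$
for all $v,v'$ in the support. With budget $b\in(0,\infty]$ we also require $p(v)\le b$. The optimal revenue for a distribution $D$ is $\mathrm{Rev}^b(D)$.

Equivalently, the buyer chooses from a menu that includes not buying, and breaks ties in the seller's favor. If all negative prices are raised to zero, types who paid a positive price keep their choices, and nobody pays a negative amount. For one item and no budget, a posted price is optimal [17].

### 2.2 Simple Mechanisms

We write $\mathrm{SRev}^b(D)$ and $\mathrm{BRev}^b(D)$ for the best revenues from item prices and from a grand-bundle price. Under item prices, the buyer takes his best affordable set. Let
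$$\mathrm{Simp}^b(D)=\max\{\mathrm{SRev}^b(D),\mathrm{BRev}^b(D)\}.$$
We omit $b$ when it is infinite. In that case $\mathrm{SRev}(D)=\sum_j\max_t t\Pr[v_j\ge t]$.

If $\mathrm{BRev}(D)\le1$, then $\Pr[\|v\|_1\ge t]\le1/t$. Integrating gives
$$\mathbb E[\min(\|v\|_1,s)]\le1+\ln s\qquad\text{for all }s\ge1.\tag{1}$$

### 2.3 Capped Distributions

**Definition 4.** Let $K\subseteq\mathbb R_+^m$ be downward closed. A distribution is *$K$-capped* if it has the form $V_{|K}$, where $V=\times_jV_j$ is a finitely supported product distribution with $V(K)>0$. Let $\mathrm{Gap}(K)$ be the supremum of $\mathrm{Rev}^b(D)/\mathrm{Simp}^b(D)$ over all $b\in(0,\infty]$ and all $K$-capped $D$ that are not identically zero.

**Definition 5.** For a family $\mathcal F$ and caps $c_S\in(0,\infty)$, let
$$K(\mathcal F,c)=\{v\in\mathbb R^m_+: v(S)\le c_S\text{ for all }S\in\mathcal F\},$$
and let $\mathrm{Gap}(\mathcal F)=\sup_c\mathrm{Gap}(K(\mathcal F,c))$. In a star, we call a common item the *hub*. An item lying in exactly one set of the star is *private* to that set.

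Every gap is at least $1$.

We use Harris's inequality [11] in the following form [9]. If $w$ has independent real coordinates, $g$ is nondecreasing, and $\mathcal E$ is a downward-closed event of positive probability, then
$$\mathbb E[g(w)\mid w\in\mathcal E]\le\mathbb E[g(w)].\tag{2}$$

## 3 Lower Bounds for Overlapping Caps

In this section we prove the lower bounds in Theorems 1 and 2. The buyer has no budget.

**Overview of Our Approach.** We tilt the prior of every item other than the hub strongly toward large values. After conditioning, these items fill whatever room the hub leaves under the caps. We then choose the hub's prior to cancel the tilt, which gives that room any distribution we like. Every set in a star sees the same room, so a small change in the hub's value causes a large change in the total. Finally, we make the room determine *which* items are valuable, so that a menu can tell the scales apart.

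Call a distribution $E$ *attainable in $K$* if it is a limit of $K$-capped distributions supported in one finite set. On a fixed finite set, $\mathrm{Rev}$, $\mathrm{SRev}$ and $\mathrm{BRev}$ are continuous in the probabilities. Indeed, each is a supremum over menus with nonnegative prices, and under such a menu each type pays between zero and his total value. Hence every attainable $E$ that is not identically zero satisfies
$$\mathrm{Gap}(K)\ge\mathrm{Rev}(E)/\mathrm{Simp}(E).\tag{3}$$

**Lemma 6.** *Let $a^1,\dots,a^L\in K$ have distinct values for an item $h$, and let $A_j=\{a^1_j,\dots,a^L_j\}$. Let $\Phi(x)=\sum_{j\ne h}\varphi_j(x_j)$. Suppose that each $a^\tau$ is the unique maximizer of $\Phi$ among the points $x\in K\cap\prod_jA_j$ with $x_h=a^\tau_h$. Then every distribution with support $\{a^1,\dots,a^L\}$ is attainable in $K$.*

**Definition 7.** A finitely supported distribution $U$ on $\mathbb R_+^n$ is *$p$-generic* if the numbers $u_j^p$ are linearly independent over $\mathbb Q$. Here $(u,j)$ ranges over all pairs with $u\in\mathrm{supp}(U)$ and $u_j>0$.

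For any $\eta>0$, we can make a distribution $p$-generic by multiplying each nonzero entry of each support vector by its own factor in $[1,1+\eta]$. When the factors are chosen one at a time, each has only countably many values to avoid.

**Lemma 8.** *Let $1\le p<\infty$ and $d\ge1$. Let $U$ be $p$-generic, with $\|u\|_p\le1$ on its support. Then the distribution of*
$$\big((1-\|u\|_p^p)^{1/p},\,u,\dots,u\big),\qquad u\sim U,$$
*with $d$ copies of $u$, is attainable in*
$$K=\{(x_h,x^{(1)},\dots,x^{(d)})\ge0:\ x_h^p+\|x^{(i)}\|_p^p\le1\text{ for all }i\}.$$

The case $p=d=1$ is the statement about marginals made in the introduction.

**Lemma 9.** *For all $W>1$ and $\varepsilon>0$, there are $n$ and a $1$-generic distribution $U$ on $\mathbb R^n_+$, with $\|u\|_1\le1$ on its support, such that:*

1. *$\Pr[1+(W-1)\|u\|_1\ge t]\le(1+\varepsilon)/t$ for all $t>0$;*
2. *$\mathrm{SRev}(U)\le\varepsilon$;*
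3. *some partition of the items into separately priced bundles earns at least $\frac{\ln W}{W-1}-\varepsilon$.*

The lemmas are proved in Sections 3.1–3.3. We first derive the two lower bounds.

*Proof (of the lower bound in Theorem 1).* Write $\omega=\omega(\mathcal F)$ and $L=\lfloor\log_4\omega\rfloor$. We show that $\mathrm{Gap}(\mathcal F)\ge3L/40$. Together with $\mathrm{Gap}(\mathcal F)\ge1$, this gives
$$\mathrm{Gap}(\mathcal F)\ge\tfrac{3}{43}\cdot1+\tfrac{40}{43}\cdot\tfrac{3L}{40}=\tfrac3{43}(L+1)\ge\tfrac{3}{43\ln4}\ln\omega\ge\tfrac1{20}\ln\omega .$$

We may assume $L\ge1$. Take a star of $4^L$ sets with hub $h$. Choose one private item from each set, and index these items by the strings $i\in\{1,2,3,4\}^L$. All remaining items have value zero. Put cap $1$ on the sets of the star and cap $m$ on the other sets. The constraints then reduce to $v_h+v_i\le1$ for every $i$.

For $\tau=1,\dots,L$, let $\lambda_\tau=4^{\tau-L}$ and define the type $a^\tau$ by
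$$a^\tau_h=1-\lambda_\tau,\qquad a^\tau_i=\max\big(\{0\}\cup\{\lambda_\sigma:\sigma\le\tau,\ i_\sigma=1\}\big).$$
Among the values that item $i$ takes in the $L$ types, $a_i^\tau$ is the largest one not exceeding $\lambda_\tau$. So Lemma 6 applies with $\Phi(x)=\sum_ix_i$. Let $E$ be the distribution of $a^\tau$ when $\Pr[\tau\ge\sigma]=4^{1-\sigma}$ for $\sigma=1,\dots,L$.

*Selling separately.* Item $i$ has value at least $\lambda_\sigma$ only if $\tau\ge\sigma$, so it earns at most $\lambda_\sigma4^{1-\sigma}=4^{1-L}$. The hub earns at most $1$. Thus $\mathrm{SRev}(E)\le5$.

*Bundling.* Type $\tau$ has total value at most $1+4^\tau$. If $\sigma$ is the smallest index of a type who buys the grand bundle, the revenue is at most $(1+4^\sigma)4^{1-\sigma}\le5$.

*A better menu.* For each $\sigma$, offer the bundle $G_\sigma=\{i:i_\sigma=1\}$ at price $\frac124^{\sigma-1}$. Type $\tau$ values $G_\tau$ at $4^{L-1}\lambda_\tau=4^{\tau-1}$, so it gives him utility $\frac124^{\tau-1}$.

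Now let $\sigma<\tau$. A quarter of the items of $G_\sigma$ are worth $\lambda_\tau$ to him, and the others are worth at most $\lambda_\tau/4$. Thus he values $G_\sigma$ at most $\frac7{16}4^{\tau-1}$, and he prefers $G_\tau$ to every cheaper option. He therefore pays at least $\frac124^{\tau-1}$. His probability is at least $\frac344^{1-\tau}$, so $\mathrm{Rev}(E)\ge3L/8$.

By (3), $\mathrm{Gap}(\mathcal F)\ge3L/40$. ∎

*Proof (of the lower bound in Theorem 2).* Let $d=\omega(\mathcal F)$; we may assume $d\ge2$. Take $U$ and $n$ from Lemma 9 with $W=d$. Fix a star of size $d$. In $\mathcal F^{(n)}$, use one copy of its hub and the $n$ copies of one private item from each of its sets. Give all other items value zero. Put cap $1$ on the sets of the star and cap $mn$ on the others.

By Lemma 8 with $p=1$, the distribution $E$ of $(1-\|u\|_1,u,\dots,u)$ is attainable. Its total value is $1+(d-1)\|u\|_1$. The three parts of Lemma 9 give
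$$\mathrm{BRev}(E)\le1+\varepsilon,\qquad\mathrm{SRev}(E)\le1+d\varepsilon,\qquad\mathrm{Rev}(E)\ge d\Big(\frac{\ln d}{d-1}-\varepsilon\Big).$$
For the last bound, we use the partition of Lemma 9 in each of the $d$ groups. Apply (3) and let $\varepsilon\to0$. ∎

### 3.1 Proof of Lemma 6

Let $f_\tau$ be the desired probability of $a^\tau$, and let $\beta>0$. For $j\ne h$, give $x\in A_j$ a probability proportional to $e^{\beta\varphi_j(x)}$. Give the value $a^\tau_h$ of item $h$ a probability proportional to $f_\tau e^{-\beta\Phi(a^\tau)}$.

Condition the product of these distributions on $K$. A point $x\in K\cap\prod_jA_j$ with $x_h=a_h^\tau$ then has probability proportional to
$$f_\tau\,e^{\beta(\Phi(x)-\Phi(a^\tau))}.$$
This equals $f_\tau$ if $x=a^\tau$. Otherwise it tends to zero as $\beta\to\infty$. ∎

### 3.2 Proof of Lemma 8

Let $x$ be a vector each of whose coordinates $x_j$ is the $j$-th coordinate of some support vector of $U$. Then $\|x\|_p^p$ is a subset sum of the linearly independent numbers in Definition 7. Distinct subsets have distinct sums. So for $u\in\mathrm{supp}(U)$, we have $\|x\|_p^p=\|u\|_p^p$ only if $x=u$. In particular, different support vectors give different hub values.

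Apply Lemma 6 with $\Phi=\sum_i\|x^{(i)}\|_p^p$. When the hub has value $(1-\|u\|_p^p)^{1/p}$, the constraints say that $\|x^{(i)}\|_p^p\le\|u\|_p^p$ for all $i$. The maximum of $\Phi$ requires equality for every $i$, which forces $x^{(i)}=u$. ∎

### 3.3 Proof of Lemma 9

Choose integers $L\ge\max(2,1/\varepsilon)$ and $k$ such that $H_k=\sum_{i\le k}1/i\ge2/\varepsilon$. Let $T\in[1,W]$ satisfy $\Pr[T\ge t]=1/t$ for $1\le t\le W$. Define
$$\lambda=\frac{T-1}{W-1},\qquad\ell=\min(\lfloor L\lambda\rfloor,L-1).$$
Then $\mathbb E[\lambda]=\frac{\ln W}{W-1}$ and $\lambda-1/L\le\ell/L\le\lambda$.

There are $L-1$ blocks of $k$ items. If $\ell=0$, all values are zero. Otherwise, block $\ell$ receives a uniformly random cyclic shift of
$$\frac{\ell}{LH_k}\Big(1,\frac12,\dots,\frac1k\Big),$$
and the other blocks receive zero. The total value is $\ell/L$.

An item of block $i$ earns $\Pr[\ell=i]\cdot\frac{i}{LH_kk}$ at its best price. Hence separate selling earns at most $1/H_k$. Selling each block $i$ as a bundle at price $i/L$ earns $\mathbb E[\ell/L]\ge\frac{\ln W}{W-1}-\varepsilon$.

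Now make the distribution $1$-generic using factors in $[1,1+1/L]$. Totals stay below $1$, and the block prices earn no less than before. Separate selling earns at most $2/H_k\le\varepsilon$. Finally, $1+(W-1)\|u\|_1\le(1+\varepsilon)T$, which gives part 1. ∎

## 4 A Matching Upper Bound

In this section we prove that $\mathrm{Gap}(\mathcal F)\le\ln\omega(\mathcal F)+11$. Since $\omega(\mathcal F^{(n)})=\omega(\mathcal F)$, this completes Theorems 1 and 2.

**Overview of Our Approach.** We first turn the budget into one more cap. We then call an item blocked when the other items leave it less than half of its largest possible value.

Items that are usually blocked may be correlated in complicated ways. However, it takes value to block them, and bundling can collect that value. This bounds their total by $O(\omega)$ times the simple revenue, so they cost only a logarithm.

For the remaining items, we compare with a product distribution in two directions. Their joint distribution is dominated by it, and each marginal contains at least half of it. These two facts take the place of independence in the core-tail analysis.

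**Definition 10.** Let $\rho\ge1$. A downward-closed set $K$ is *$\rho$-sparse* if there are thresholds $\theta_j\in(0,\infty)$ such that, for all $u,v\in K$,
$$u_j\le2\theta_j\ \text{ for all }j,\qquad\text{and}\qquad u(B(v))\le2\rho\|v\|_1 .$$
Here $B(v)=\{j:(\theta_j,v_{-j})\notin K\}$ is the set of items *blocked* at $v$.

For finite $b$, write $K_b=K\cap\{v:\|v\|_1\le b\}$.

**Lemma 11.** *Suppose that $\mathrm{Rev}(D)\le\gamma\,\mathrm{Simp}(D)$ for every finite $b$ and every $K_b$-capped $D$. Then $\mathrm{Gap}(K)\le\gamma+1$.*

**Lemma 12.** *If $K=K(\mathcal F,c)$, then $K_b$ is $\omega(\mathcal F)$-sparse for every finite $b$.*

**Lemma 13.** *If $K$ is $\rho$-sparse and $D$ is $K$-capped, then $\mathrm{Rev}(D)\le(\ln\rho+10)\,\mathrm{Simp}(D)$.*

*Proof (of the upper bound in Theorem 1).* By Lemmas 12 and 13, the hypothesis of Lemma 11 holds with $\gamma=\ln\omega(\mathcal F)+10$. ∎

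### 4.1 Proof of Lemma 11

Let $D$ be $K$-capped. An infinite budget is equivalent to a budget equal to the largest total value in the support, so we may assume that $b$ is finite.

Let $\alpha=\Pr[\|v\|_1>b]$. Pricing the grand bundle at $b$ shows that $\alpha b\le\mathrm{BRev}^b(D)$. If $\alpha=1$, we are done, because $\mathrm{Rev}^b(D)\le b$. Otherwise, let $D'$ be $D$ conditioned on $\|v\|_1\le b$. This distribution is $K_b$-capped. Restricting an optimal mechanism to its support gives
$$\mathrm{Rev}^b(D)\le\alpha b+(1-\alpha)\mathrm{Rev}(D').$$

A type with $\|v\|_1\le b$ can afford everything he wants at any item prices or bundle price. So the best simple mechanism for $D'$ earns at least $(1-\alpha)\mathrm{Simp}(D')$ from $D$ under budget $b$. Therefore $\mathrm{Rev}^b(D)\le(1+\gamma)\mathrm{Simp}^b(D)$. ∎

### 4.2 Proof of Lemma 12

Add $[m]$ to $\mathcal F$ with cap $b$, keeping the smaller cap if $[m]$ is already present. This does not change $\omega$, because $[m]$ belongs to no star with two or more sets. The new caps define $K_b$. Set $\theta_j=\frac12\min_{S\ni j}c_S$. Then $u_j\le2\theta_j$ on $K_b$.

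Fix $u,v\in K_b$. If $j\in B(v)$, then some $S\ni j$ satisfies $v(S\setminus\{j\})+\theta_j>c_S$, and so $v(S)>c_S/2$. Thus the sets with $v(S)>c_S/2$ cover $B(v)$. Let $\mathcal G$ be an inclusion-minimal subcover.

Each member of $\mathcal G$ contains an item that lies in no other member. Hence the members containing any given item form a star, and there are at most $\omega$ of them. It follows that
$$u(B(v))\le\sum_{S\in\mathcal G}c_S\le2\sum_{S\in\mathcal G}v(S)\le2\omega\|v\|_1 .\qquad∎$$

### 4.3 Proof of Lemma 13

Let $v\sim D=V_{|K}$. If $\mathrm{Simp}(D)=0$, all values are zero. Otherwise, rescale so that $\mathrm{Simp}(D)=1$. Then (1) holds, and the numbers $r_j=\max_tt\Pr[v_j\ge t]$ satisfy $\sum_jr_j\le1$.

Given $v_{-j}$, the value $v_j$ has distribution $V_j$ conditioned on the lower interval $\{t:(t,v_{-j})\in K\}$. Whether $j$ is blocked depends only on $v_{-j}$. If $j$ is not blocked, this interval contains $[0,\theta_j]$. Partition the items into
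$$Q=\{j:\Pr[j\in B(v)]>1/2\}\qquad\text{and}\qquad J=[m]\setminus Q .$$

**Step 1: The usually blocked items.** We claim that
$$u(Q)\le11\rho\qquad\text{for every }u\in K.\tag{4}$$
Write $u(Q)=2\rho x$, and suppose $x\ge1$. By the definition of $Q$, sparsity, and (1),
$$\rho x\le\mathbb E\big[u(Q\cap B(v))\big]\le2\rho\,\mathbb E[\min(x,\|v\|_1)]\le2\rho(1+\ln x).$$
The inequality $x/2\le1+\ln x$ fails for all $x\ge5.5$. This proves (4).

**Step 2: Comparison with independent values.** Let $(w_j)_{j\in J}$ be independent of one another and of $v$, where $w_j$ has distribution $V_j$ conditioned on $[0,\theta_j]$. If that interval has probability zero, set $w_j=0$.

Let $H=\{j\in J:v_j>\theta_j\}$ be the random set of *high* items. Define $y\in\mathbb R_+^J$ by $y_j=w_j$ for $j\in H$, and $y_j=v_j$ otherwise. Then $y_j\le v_j$ for all $j\in J$. We claim that
$$\mathbb E[g(y)]\le\mathbb E[g(w)]\quad\text{for every nondecreasing }g:\mathbb R_+^J\to\mathbb R,\tag{5}$$
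$$\mathbb E[g(y_j)]\ge\tfrac12\mathbb E[g(w_j)]\quad\text{for every }j\in J\text{ and every }g:\mathbb R_+\to\mathbb R_+.\tag{6}$$

For (5), condition on $v_Q$, on $H$, and on $v_H$. Then $y$ is distributed as $w$ conditioned on the event $(v_Q,v_H,w_{J\setminus H})\in K$. This event is downward closed in $w$, so (2) applies.

For (6), condition on a value of $v_{-j}$ at which $j$ is not blocked. If $v_j\le\theta_j$, then $y_j=v_j$ has the distribution of $w_j$. If $v_j>\theta_j$, then $y_j=w_j$. So $y_j$ has exactly the distribution of $w_j$ under this conditioning. Item $j$ is unblocked with probability at least $1/2$, which proves (6).

In particular, (6) and $y_j\le v_j$ give
$$\Pr[w_j\ge t]\le2r_j/t\qquad\text{for all }t>0.\tag{7}$$

**Step 3: Splitting the revenue.** Let $R(y)=\|y\|_1-\|y\|_\infty$ be the sum of all but the largest coordinate of $y$. This function is nondecreasing. We claim that
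$$\mathrm{Rev}(D)\le2+\mathbb E[v(H)]+\mathbb E[v(Q)+R(y)].\tag{8}$$

Let $(\pi,p)$ be an optimal mechanism, and set $\tilde p_j(v)=p(v)-\sum_{k\ne j}\pi_k(v)v_k$. If $J\setminus H$ is empty, then $p(v)\le\|v\|_1=v(Q)+v(H)$. Otherwise, let $j$ be a most valuable item of $J\setminus H$. Then
$$p(v)\le\tilde p_j(v)+\sum_{k\ne j}v_k\le\tilde p_j(v)+v(Q)+v(H)+R(y).$$
In both cases,
$$p(v)\le\sum_{j\in J}\tilde p_j(v)^+\,\mathbf 1[v_j\le\theta_j]+v(Q)+v(H)+R(y).$$

Fix $j\in J$ and $v_{-j}$. As functions of $v_j$, the pair $(\pi_j,\tilde p_j)$ is a truthful and individually rational mechanism for one item. Indeed, each report gives the same utility in this mechanism as in the original one. Raising negative prices to zero shows that the expectation of $\tilde p_j^+$, under any distribution of $v_j$ on these types, is at most the best posted-price revenue for that distribution.

Given $v_{-j}$ and $v_j\le\theta_j$, the value $v_j$ is distributed as $w_j$ conditioned on a lower interval. Such conditioning can only lower tail probabilities. By (7), the posted-price revenue is therefore at most $2r_j$. Averaging over $v_{-j}$ and summing over $j$ proves (8).

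**Step 4: The high items.** Since $v_j\le2\theta_j$,
$$\mathbb E\big[v_j\mathbf 1[v_j>\theta_j]\big]=\theta_j\Pr[v_j>\theta_j]+\int_{\theta_j}^{2\theta_j}\Pr[v_j>t]\,dt\le(1+\ln2)r_j .$$
Thus
$$\mathbb E[v(H)]\le1+\ln2.\tag{9}$$

**Step 5: The tail.** Let $X=\sum_{j\in J}\min(y_j,8)$ and $n(t)=|\{j\in J:y_j>t\}|$. Then
$$R(y)=\int_0^\infty(n(t)-1)^+dt\le X+\int_8^\infty\binom{n(t)}2dt .$$
By (5), the independence of the $w_j$, and (7), we have $\mathbb E\binom{n(t)}2\le\frac12(2/t)^2$. Hence
$$\mathbb E[R(y)]\le\mathbb E[X]+\tfrac14.\tag{10}$$

**Step 6: The core.** Let $Z=\sum_{j\in J}\min(w_j,8)$ and $z=\mathbb E[Z]$. By (7),
$$\mathrm{Var}(Z)\le\sum_{j\in J}\int_0^82t\Pr[w_j>t]\,dt\le32 .$$

We first bound $z$. Suppose $z\ge1$. Using (6), then $X\le\|v\|_1$ and (5), and finally (1), we get
$$\frac z2\le\mathbb E[X]\le\mathbb E[\min(\|v\|_1,z)]+\mathbb E[(Z-z)^+]\le1+\ln z+\frac{\sqrt{32}}2 .$$
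This fails for all $z\ge13$, so $z<13$. By (5) and the inequality $(x-32)^+\le x^2/128$,
$$\mathbb E[(X-45)^+]\le\mathbb E[(Z-z-32)^+]\le\mathrm{Var}(Z)/128\le\tfrac14 .$$

The quantity $v(Q)+\min(X,45)$ is at most $\|v\|_1$. By (4), it is also at most $11\rho+45\le56\rho$. So (1) gives
$$\mathbb E[v(Q)+X]\le1+\ln(56\rho)+\tfrac14.\tag{11}$$

Substituting (9), (10) and (11) into (8), we obtain
$$\mathrm{Rev}(D)\le2+(1+\ln2)+\tfrac14+1+\ln(56\rho)+\tfrac14=\ln\rho+\tfrac92+\ln112<\ln\rho+10 .\qquad∎$$

## 5 A Single Cap on a Norm

In this section we prove Theorem 3. Both upper bounds follow from one lemma.

**Lemma 14.** *Let $N$ be a norm that is nondecreasing on $\mathbb R^m_+$ and satisfies $\|x\|_1\le N(x)\le\rho\|x\|_1$ there. For $c>0$ and $K=\{v\ge0:N(v)\le c\}$, we have $\mathrm{Gap}(K)\le\ln\rho+11$.*

*Proof.* Fix a finite $b$. Let $a=\min(b,c)$ and $N'(x)=\max(N(x)/c,\|x\|_1/b)$. Then $K_b=\{v\ge0:N'(v)\le1\}$, and on $\mathbb R_+^m$ we have $\|x\|_1/a\le N'(x)\le\rho\|x\|_1/a$.

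Set $\theta_j=1/(2N'(e_j))$, so that $u_j\le2\theta_j$ on $K_b$. If some item is blocked at $v$, the triangle inequality gives $N'(v)>1/2$. Every $u\in K_b$ then satisfies $\|u\|_1\le a\le2\rho\|v\|_1$. Thus $K_b$ is $\rho$-sparse, and Lemmas 11 and 13 apply. ∎

*Proof (of Theorem 3(a)).* The upper bound is Lemma 14 with $\rho=W$.

For the lower bound, assume $W>1$ and take $U$ from Lemma 9. Apply Lemma 8 with $p=d=1$, and multiply all values except the hub's by $W$. This shows that the distribution $E$ of $(1-\|u\|_1,Wu)$ is attainable under the cap
$$Wv_h+\sum_{j\ne h}v_j\le W.$$
Its total value is $1+(W-1)\|u\|_1$. Hence $\mathrm{BRev}(E)\le1+\varepsilon$, $\mathrm{SRev}(E)\le1+W\varepsilon$, and $\mathrm{Rev}(E)\ge\ln W-W\varepsilon$. Apply (3) and let $\varepsilon\to0$. ∎

*Proof (of Theorem 3(b)).* Let $\gamma=1-1/p$. The upper bound is Lemma 14 with $N=m^\gamma\|\cdot\|_p$ and $\rho=m^\gamma$.

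For the lower bound, we may scale so that $c=1$. We may also assume that $m$ exceeds a large absolute constant, since smaller $m$ are absorbed into $C$. Let $\Lambda=\ln m$ and $\delta=1/\Lambda$, and choose a prime $q\in[2\Lambda^2,4\Lambda^2]$.

Reserve one item as the hub. Place $k=\lfloor(m-1)/q^2\rfloor$ items at each point of the affine plane $\mathbb F_q^2$, and give any leftover items value zero. A line carries $s=kq\ge m/(2q)$ items, and two distinct lines share at most $k$ items. Define
$$\Gamma=\ln\frac{s^\gamma}{2\Lambda},\qquad\text{so that}\qquad\gamma\ln m-O(\ln\ln m)\le\Gamma\le\Lambda .$$
We show that the ratio is at least $\Gamma-5$. We may assume $\Gamma\ge0$.

Let $L=\lfloor\Gamma/\ln(1+\delta)\rfloor$. Then $L\le\Lambda(\Lambda+1)\le q$. The plane has $q+1$ parallel classes, so we can assign a different class to each level $\ell=0,\dots,L$. Put $T_\ell=\Lambda(1+\delta)^\ell\le s^\gamma/2$.

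Draw a random level that is at least $\ell$ with probability $\Lambda/T_\ell$, for each $\ell$. Given level $\ell$, choose a uniform line from its class. Each item on that line has value $T_\ell/s$, and the others have value zero. This vector has $\ell_p$ norm $T_\ell s^{-\gamma}\le1/2$.

Make the distribution $p$-generic using factors in $[1,1+\delta]$, and add the hub by Lemma 8 with $d=1$. The resulting distribution $E$ is attainable under the cap, and the hub's value is at most $1$.

*Selling separately.* Before the perturbation, an item of the plane has value at least $T_\ell/s$ with probability $\Lambda/(qT_\ell)$. It therefore earns $\Lambda/(sq)$. There are $sq$ such items, so $\mathrm{SRev}(E)\le(1+\delta)\Lambda+1=\Lambda+2$.

*Bundling.* The total value at level $\ell$ is at most $1+(1+\delta)T_\ell$. Considering the lowest level at which some type buys, we get $\mathrm{BRev}(E)\le\Lambda+2$.

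*A better menu.* Offer each line of level $\ell$ at price $(1-2\delta)T_\ell$. A buyer of level $\ell$ gets utility at least $2\delta T_\ell$ from his own line. Every other line is worth at most $(1+\delta)T_\ell/q<2\delta T_\ell$ to him. So he buys his own line, and
$$\mathrm{Rev}(E)\ge(1-2\delta)\,\mathbb E[T_\ell]=(1-2\delta)\Lambda\Big(1+\frac{L\delta}{1+\delta}\Big)\ge\frac{(1-2\delta)\Lambda\Gamma}{1+\delta}.$$
The last step uses $L\delta\ge L\ln(1+\delta)\ge\Gamma-\delta$. Dividing by $\Lambda+2=\Lambda(1+2\delta)$ gives a ratio of at least $(1-5\delta)\Gamma\ge\Gamma-5$. ∎

At $p=\infty$ the conditioned values remain independent, so the ratio is constant [2, 7].

## 6 Conclusion and Future Directions

For one additive buyer with a public budget or none, the loss of simple mechanisms under a family of caps is logarithmic in the size of its largest star. The constant guarantee for weakly correlated valuations therefore extends to exactly those classes of families whose stars are bounded. It does not extend to a single cap with unbounded weight ratios, or to an $\ell_p$ cap with $1<p<\infty$.

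Our bounds have the same leading coefficient when items can be duplicated. Without duplication, their coefficients differ by a factor of $20$.

**Question 1.** *If the capped sets are the edges of a star graph with $d$ leaves, is the worst-case ratio $(1-o(1))\ln d$?*

The upper bound uses additivity when it turns a mechanism for many items into mechanisms for single items.

**Question 2.** *Does the size of the largest star also govern the loss for a subadditive buyer whose single-item values are conditioned on caps?*

## Appendix A. Non-monotonicity and Positive Correlation under One Cap

We give counterexamples to two auxiliary claims in the September 2018 version of [7].

**Monotonicity in the cap.** Appendix D of [7] asserts that, for $c_1\le c_2$, conditioning on $\|v\|_1\le c_2$ stochastically dominates conditioning on $\|v\|_1\le c_1$.

Let $v_1$ and $v_2$ be independent and uniform on $\{0,1\}$ and $\{0,2\}$, respectively. Under cap $1$, the types are $(0,0)$ and $(1,0)$, so $\Pr[v_1=1]=1/2$. Under cap $2$, the type $(0,2)$ is added, and $\Pr[v_1=1]$ falls to $1/3$.

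**Negative correlation.** Appendix C of [7] asserts that the conditioned values, truncated at $2\,\mathrm{SRev}$, have nonpositive covariances.

Let three independent values be uniform on $\{0,1\}$, $\{0,1\}$ and $\{0,2\}$, and impose cap $2$. The result is uniform on
$$(0,0,0),\quad(1,0,0),\quad(0,1,0),\quad(1,1,0),\quad(0,0,2).$$
Here $\mathrm{SRev}=6/5$, so the truncation has no effect. Yet $\mathrm{Cov}(v_1,v_2)=\frac15-\frac4{25}>0$.

The first proof in [7] for independent values does not use these claims. Theorem 1 with $\mathcal F=\{[m]\}$ gives $\mathrm{Rev}^b\le11\max\{\mathrm{SRev}^b,\mathrm{BRev}^b\}$ for every weakly correlated distribution. We do not recover the finer inequality $\mathrm{Rev}^b\le5\,\mathrm{SRev}^b+6\,\mathrm{BRev}^b$ stated there.
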